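# Graph Recovery in Bounded Conditional Random Fields from Order √q Samples via a Known Covariate Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for learning the graph of a conditional random field (CRF) work by estimating its covariate functions. When all $q$ covariates matter, this takes order $q$ samples. We show that the graph can be recovered from order $\sqrt q$ samples, far too few to estimate those functions. We assume bounded sufficient statistics, linear covariate functions of bounded Euclidean norm, and a known covariate distribution that is sub-Gaussian and well conditioned but otherwise arbitrary. For a fixed number of responses, each parameter can be estimated at the rate $1/\sqrt n+\sqrt q/n$, which is minimax optimal already for Ising CRFs. For pairwise models with $p$ responses, bounded degree and sufficiently weak parameters, $O(\sqrt q\log p)$ samples recover the graph at any fixed minimum edge weight. Knowledge of the covariate distribution is essential: without it, the exponent of $q$ tends to one as the minimum edge weight decreases.

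## 1 Introduction

A conditional random field describes which responses depend on each other once covariates have been accounted for. Yang, Ravikumar, Allen and Liu [1] showed how to build such a model from any univariate exponential family. They also proved that penalized node-wise regressions recover its graph, under an incoherence condition, from about $(d_x+d_y)^2$ samples up to logarithms. Here $d_x$ and $d_y$ count the covariates and responses that act on a node.

In applications such as genomics, the graph is the object of interest, while the covariate effects are a nuisance that may be spread over very many coordinates. They cannot be ignored, because a shared covariate effect imitates an edge. Having to estimate the effect of the entire input is a recognized obstacle to CRF structure learning [2, 3]. This raises a basic question: *must one learn the covariate functions in order to learn the graph?* For dense effects, that would cost order $q$ samples.

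Such questions are understood for linear regression. With known covariance, the noise level can be estimated at the rate $1/\sqrt n+\sqrt q/n$ [4, 6], and this is optimal [5]. Results for nonlinear models rest on Gaussian structure. Kong and Valiant [6] estimate the optimal logistic classification error from $O(\sqrt q)$ samples with isotropic Gaussian covariates. Chen, Liu and Mukherjee [7] obtain root-$n$ estimators in generalized linear models with $q$ proportional to $n$. Their covariates are Gaussian, or are linear transforms of independent coordinates with further conditions on the coefficients. In both works, an exact or approximate Gaussian identity reduces the problem to a few scalar equations. General covariate distributions admit no such reduction.

This paper (a) obtains the rate $1/\sqrt n+\sqrt q/n$ for bounded CRFs with a fixed number of responses, under every known, well-conditioned sub-Gaussian covariate distribution, (b) derives graph recovery guarantees, including one that is logarithmic in $p$ for weak pairwise models, and (c) proves lower bounds for known and unknown covariate distributions. To our knowledge, (a) is new even for logistic regression.

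Two facts drive the upper bounds. First, in the tensor form derived in [1], the responses enter the likelihood only through one sample mean. Second, multilinear maps built from sub-Gaussian moments have dimension-free bounds when noise is measured by the Frobenius norm of its covariance. For the sample mean this norm is of order $\sqrt q/n$, whereas the trace is of order $q/n$.

## 2 Conditional Graphical Models with Dense Covariates

Let $Y=(Y_1,\dots,Y_p)$ be the responses and $X\in\mathbb R^q$ the covariate features, one of which may be constant. Let $\mathcal C$ be a family of $N$ nonempty candidate cliques, such as all nodes and all pairs. We study the CRFs of [1, Theorem 1] with linear covariate functions:

$$P(dy\mid x)=\exp\Big\{\sum_{c\in\mathcal C}\langle\beta_c,x\rangle\,T_c(y)-A(\beta x)\Big\}\,\nu(dy),\qquad T_c(y)=\prod_{s\in c}B_s(y_s).\tag{1}$$

Here $\beta\in\mathbb R^{N\times q}$ has rows $\beta_c$, and $A(\eta)=\log\int e^{\langle\eta,T\rangle}d\nu$. Two responses are adjacent if they lie in a clique with $\beta_c\ne0$. We observe $n$ i.i.d. pairs $(X^{(i)},Y^{(i)})$. Unmarked norms are Euclidean or Frobenius norms.

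**Condition 1** (Bounded statistics). The base measure $\nu=\bigotimes_s\nu_s$ is a known probability measure. Each $B_s$ is known, bounded, and not $\nu_s$-almost surely constant.

**Condition 2** (Covariates). For some $\sigma\ge1$ and $\kappa>0$, we have $\mathbb E XX^\top\succeq\kappa I$, and $\|\langle u,X\rangle\|_{L^r}\le\sigma\sqrt r\,\|u\|$ for all $u$ and all $r\ge2$.

**Condition 3** (Signal). $\|\beta\|\le R$.

Condition 1 covers Ising, binomial and truncated Poisson CRFs. Theorem 1 uses only that $T$ is bounded and that no nontrivial combination of its entries is constant, so it also covers categorical CRFs. Condition 2 allows discrete, dependent and multimodal covariates. No sparsity or incoherence is assumed. The constants in the conditions are treated as known.

### 2.1 Bypassing the Covariate Functions

The matrices $Z_i=T(Y^{(i)})X^{(i)\top}$ have mean

$$M=\mu(\beta):=\mathbb E\big[\nabla A(\beta X)X^\top\big].\tag{2}$$

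If the law $P_X$ of $X$ is known, then so is the map $\mu$. A target $\psi(\beta)$ is therefore a known smooth function of $M$. Smoothness alone is not enough: general smooth functionals of a mean cannot be estimated consistently once the dimension exceeds $n$ [8].

We approximate $\psi\circ\mu^{-1}$ by a polynomial $\mathcal P$ obtained from a few Newton steps, and estimate $\mathcal P(M)$ without bias. Writing $\mathcal P^{[j]}=D^j\mathcal P/j!$, the estimator is

$$\widehat\psi=\sum_{j=0}^{\deg\mathcal P}\binom nj^{-1}\sum_{i_1<\dots<i_j}\mathcal P^{[j]}(0)[Z_{i_1},\dots,Z_{i_j}].\tag{3}$$

Higher-order U-statistics and polynomial approximation are established tools for estimating functionals [6, 9]. What is new is that, for this polynomial, the $j$-th variance component scales as $(\sqrt q/n)^j$. Operator norm bounds would give only $q^{j-1}/n^j$.

**Theorem 1.** *Suppose that Conditions 1–3 hold and that $P_X$ is known. Let $\psi(\beta)=\langle u,\beta\rangle+\langle\beta,Q\beta\rangle$, where $\|u\|\le1$ and $Q$ is a linear map with $\|Q\|_{\rm op}\le1$. For all $n$ and $q$ there is an estimator with*

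$$\mathbb E\big(\widehat\psi-\psi(\beta)\big)^2\le C\Big(\frac{\|\nabla\psi(\beta)\|^2}{n}+\frac q{n^2}\Big).$$

*The constant $C$ depends only on $(\nu,T,\sigma,\kappa,R)$. In particular it depends on $p$, but not on $q$ or $n$.*

Thus every parameter is estimable consistently when $q=o(n^2)$, and at the root-$n$ rate when $q=O(n)$.

**(Remark 1)** The covariate functions themselves cannot be learned when $n=o(q)$. Take one binary response, $X\sim N(0,I_q)$, and $\beta$ uniform on $\{\pm R/\sqrt q\}^q$. The data carry at most $n\log2$ nats about $\beta$. Pinsker's inequality and independence of the coordinates give $\mathbb E\|\mathbb E(\beta\mid\text{data})\|^2\le2R^2n/q$. Every estimator therefore has average squared error at least $R^2(1-2n/q)$, nearly that of the zero estimator.

## 3 Learning the Graph Structure

We first fix the number of responses and allow interactions of any order and any bounded strength.

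**Corollary 1.** *Under the assumptions of Theorem 1, let $\theta_{\min},\delta\in(0,1)$. Each of the following can be achieved with probability at least $1-\delta$, where $C$ depends on the same quantities as in Theorem 1.*

**(a)** *(Constant Interactions) Suppose that $X_1\equiv1$, that $\beta_c=\theta_ce_1$ for $|c|\ge2$, and that each nonzero $|\theta_c|$ is at least $\theta_{\min}$. The graph is recovered exactly if*
$$n\ge C\big(\sqrt q/\theta_{\min}+\theta_{\min}^{-2}\big)\log(2/\delta).$$

**(b)** *(Covariate-Dependent Interactions) Suppose that each nonzero $\beta_c$ with $|c|\ge2$ has norm at least $\theta_{\min}$. The graph is recovered exactly if $n\ge C\sqrt q\,\theta_{\min}^{-2}\log(2/\delta)$.*

**(c)** *(Parameter Error) All entries of $\beta$ are estimated to within $\theta_{\min}$ if $n\ge C(\sqrt q/\theta_{\min}+\theta_{\min}^{-2})\log(2q/\delta)$.*

To prove this, apply Theorem 1 to single entries in (a) and (c), and to $\|\beta_c\|^2$ in (b). Use Chebyshev's inequality, medians over independent groups of samples, and a union bound. In (a), threshold absolute values at $\theta_{\min}/2$. In (b), threshold at $\theta_{\min}^2/2$ and note that $\|\nabla\psi\|=2\|\beta_c\|$.

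Next we let $p$ grow, in the pairwise model analyzed in [1, Theorem 3]:

$$P(dy\mid x)\propto\exp\Big\{\sum_s\langle w_s,x\rangle B_s(y_s)+\sum_{\{s,t\}\in E}\theta_{st}B_s(y_s)B_t(y_t)\Big\}\nu(dy).\tag{4}$$

**Theorem 2.** *Suppose that Conditions 1 and 2 hold and that $P_X$ is known. Suppose that $E$ has maximum degree at most $d$, and that each $B_s$ has mean zero and variance one under $\nu_s$, with $|B_s|\le b$. There is $\gamma=\gamma(b,d,\sigma,\kappa)>0$ with the following property. If all $\|w_s\|\le\gamma$ and $\theta_{\min}\le|\theta_{st}|\le\gamma$ on $E$, then $E$ can be recovered exactly with probability at least $1-\delta$ from*

$$n\ge C\sqrt q\,\log(2p/\delta)$$

*samples, where $C$ depends only on $(b,d,\sigma,\kappa,\theta_{\min})$.*

The constant $\gamma$ does not depend on $\theta_{\min}$. The confounding caused by the covariates may therefore exceed the weakest edge by an arbitrarily large factor.

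**(Remark 2)** In Corollary 1 with $\theta_{\min}$ fixed, the estimator (3) has bounded degree and uses $P_X$ only through moments of bounded order. It is a polynomial with $q^{O(1)}$ terms in the data and these moments. It can thus be evaluated in polynomial time, and it needs the moments only to inverse polynomial accuracy. Polynomially many *unlabeled* covariate vectors can therefore replace knowledge of $P_X$.

**(Remark 3)** We do not claim polynomial running time as the accuracy shrinks, or polynomial dependence on $p$ in Theorem 1. Unbounded statistics, and a version of Theorem 2 for strong parameters, remain open.

## 4 Lower Bounds

Section 2.1 of [1] observes that specifying $P_X$ does not constrain the covariate functions, and the conditional likelihood ignores $P_X$ altogether. Nevertheless, knowing it changes the exponent of the sample complexity.

**Theorem 3.** *Consider (4) with two responses in $\{\pm1\}$, uniform $\nu$, $B_s(y)=y$, $X_1\equiv1$ and $q\ge2$. Impose Conditions 2 and 3 with $\sigma\ge3$, $\kappa\le1$ and any $R>0$. Suppose that a test distinguishes $\theta_{12}=0$ from $\theta_{12}\ge\theta_{\min}$ with worst-case error at most $1/3$. There is $c=c(R)>0$ such that the following hold.*

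**(a)** *(Known Covariate Distribution) If $\theta_{\min}\le c$, then $n\ge c(\sqrt q/\theta_{\min}+\theta_{\min}^{-2})$, even when $(X_2,\dots,X_q)$ is known to be standard Gaussian. Moreover, every estimator of $\theta_{12}$ has worst-case mean squared error at least $c\min\{1,\,1/n+q/n^2\}$.*

**(b)** *(Unknown Covariate Distribution) If the test works for all $P_X$ satisfying Condition 2, and $\theta_{\min}\le c^K$ for an integer $K\ge2$, then*
$$n\ge\tfrac13\big\lfloor(q-1)/K\big\rfloor^{K/(K+1)}.$$

Part (a) matches Theorem 1 and Corollary 1(a). Part (b) parallels the lower bounds for linear regression with unknown covariance [5, 6]. Our proof uses the information percolation method of [10, 11].

# Appendix

## A Proof of Theorem 1

Constants $C$ may change from line to line and never depend on $q$, $n$ or $\varepsilon$. We write $\ell=\log(1/\varepsilon)$, with $\varepsilon$ below a sufficiently small constant.

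### A.1 Preliminaries

**Moments.** Minkowski's inequality in $L^{r/2}$, applied to the rows of a matrix $S$, gives

$$\big\|\,\|SX\|\,\big\|_{L^r}\le\sigma\sqrt r\,\|S\|\qquad(r\ge2).\tag{5}$$

**The mean map.** Put $R'=2R+3$. There are constants $0<\lambda\le1\le L$ such that

$$\lambda I\preceq D\mu(\beta)\preceq LI,\qquad\|D^2\mu(\beta)\|_{\rm op}\le L\qquad\text{for }\|\beta\|\le R'.\tag{6}$$

The upper bounds follow from (5), because the derivatives of $A$ are cumulants of the bounded vector $T$. For the lower bound, $\nabla^2A$ is continuous and positive definite, so it is at least some $\lambda_HI\succ0$ on $\{\|\eta\|\le H\}$. For $\|v\|=1$, Cauchy–Schwarz and (5) give

$$\langle v,D\mu(\beta)v\rangle\ge\lambda_H\,\mathbb E\big[\|vX\|^2\mathbf 1_{\|\beta X\|\le H}\big]\ge\lambda_H\big(\kappa-4\sigma^2\,\mathbb P(\|\beta X\|>H)^{1/2}\big).$$

By (5) and Markov's inequality, this is at least $\lambda_H\kappa/2$ for a large constant $H$. Since $\mu$ is the gradient of the strictly convex function $\mathbb EA(\beta X)$, it has a smooth inverse $F$ on its image.

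**A norm for multilinear maps.** For a square-integrable random vector $V$, put

$$\|V\|_{(4)}=\|\mathbb EVV^\top\|^{1/2}.$$

This is the Schatten 4-norm of the operator $u\mapsto\langle u,V\rangle\in L^2$, so it obeys the triangle inequality. It is the Euclidean norm for deterministic $V$ and the $L^2$ norm for scalar $V$. Random matrices are treated as vectors.

For a $j$-linear map $\mathcal T$ between Euclidean spaces, let $\|\mathcal T\|_\star$ be the least constant such that

$$\|\mathcal T(V_1,\dots,V_j)\|_{(4)}\le\|\mathcal T\|_\star\prod_l\|V_l\|_{(4)}\quad\text{for all independent }V_1,\dots,V_j.$$

This norm has two properties that we use throughout.

* It is invariant under permuting the arguments, and it dominates the operator norm. It equals the operator norm for linear maps and scalar bilinear forms, by $\|S\Sigma S^\top\|\le\|S\|_{\rm op}^2\|\Sigma\|$ and Cauchy–Schwarz.
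* It is submultiplicative when fixed vectors, or multilinear maps of disjoint sets of arguments, are substituted into $\mathcal T$. Indeed, the substituted vectors are again independent.

For $\Lambda\ge1$, call a polynomial map $f$ **$\Lambda$-tame at $x$** if $\deg f\le\Lambda$ and $\|f^{[j]}(x)\|_\star\le\Lambda^j$ for all $j\ge1$. Sums and pairs of $\Lambda$-tame and $\Lambda'$-tame maps are $(\Lambda+\Lambda')$-tame. Moreover,

$$f\text{ is }\Lambda\text{-tame at }x,\ \ g\text{ is }\Lambda'\text{-tame at }f(x)\ \Longrightarrow\ g\circ f\text{ is }2\Lambda\Lambda'\text{-tame at }x.\tag{7}$$

To see this, note that $(g\circ f)^{[j]}$ is the symmetrization of the sum of $g^{[i]}(f^{[j_1]},\dots,f^{[j_i]})$ over the $2^{j-1}$ compositions $j=j_1+\dots+j_i$. Each term has norm at most $(\Lambda\Lambda')^j$.

### A.2 Proof of Theorem 1

We use four lemmas. The first is the source of the square root.

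**Lemma 1.** *For $g\in L^2(P_X)$ and $j\ge1$, the map*
$$\mathcal T(u_1,\dots,u_j)=\mathbb E\Big[g(X)\,X\prod_{l=1}^j\langle u_l,X\rangle\Big]$$
*satisfies $\|\mathcal T\|_\star\le\|g\|_{L^2}\big(2\sigma^2(j+1)\big)^{(j+1)/2}$. So does the scalar map obtained by omitting the factor $X$.*

**Lemma 2.** *Let $f$ be real on $\mathbb R^N$, and holomorphic and bounded by $b$ on $\{\max_i|\mathrm{Im}\,z_i|<4\rho\}$, where $\rho\le1$. Put $G_f(\beta)=\mathbb E[f(\beta X)X]$. For every radius $R'$ and small $\varepsilon$ there is a real polynomial $\pi$ such that, whenever $\|\beta\|\le R'$,*
$$\|G_\pi(\beta)-G_f(\beta)\|+\|DG_\pi(\beta)-DG_f(\beta)\|_{\rm op}\le C\varepsilon,$$
*and $G_\pi$ is $C\ell^2$-tame at $\beta$. The same holds without the factor $X$. Here $C$ depends only on $(N,b,\rho,\sigma,R')$.*

**Lemma 3.** *There is a polynomial map $F_\varepsilon$, constructed from known quantities, with the following property. Whenever $\|\beta\|\le R+1$, we have $\|F_\varepsilon(\mu(\beta))-\beta\|\le C\varepsilon$, and $F_\varepsilon$ is $e^{C(\log\ell)^2}$-tame at $\mu(\beta)$.*

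**Lemma 4.** *Let $Z_i$ be i.i.d. vectors with mean $M$ and covariance $\Gamma$. Let $\mathcal P$ be a scalar polynomial that is $\Lambda$-tame at $M$, with $\Lambda\le n$. Then (3) is unbiased for $\mathcal P(M)$, and its variance is $\sum_{j\ge1}v_j$, where*
$$v_1\le\frac{\|D\mathcal P(M)\|^2\|\Gamma\|_{\rm op}}n,\qquad v_2\le\frac{\|D^2\mathcal P(M)\|_{\rm op}^2\|\Gamma\|^2}{n^2},\qquad v_j\le\Big(\frac{\Lambda^3\|\Gamma\|}n\Big)^j\ \text{ for all }j.$$

Put $\Delta=\sqrt q/n$. If $\Delta$ exceeds a small constant, the zero estimator satisfies the theorem. Otherwise take $\varepsilon=\Delta^2$ and $\mathcal P=\psi\circ F_\varepsilon$.

The quadratic $\psi$ is $C$-tame on bounded sets. By Lemma 3 and (7), at every point of $\Omega=\mu(\{\|\beta'\|\le R+1\})$, the polynomial $\mathcal P$ is within $C\varepsilon$ of $\Psi=\psi\circ F$ and is $\Lambda$-tame, where

$$\Lambda=\exp\{C(\log\log(1/\Delta))^2\}=\Delta^{-o(1)}\quad\text{as }\Delta\to0.$$

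In particular, $\Lambda\le1/\Delta\le n$, and the bias is at most $C\Delta^2$.

*The first two derivatives.* The set $\Omega$ contains the ball of radius $\lambda/3$ about $M=\mu(\beta)$. Indeed, for $M'$ in that ball, (6) shows that the function $\beta'\mapsto\mathbb EA(\beta'X)-\langle\beta',M'\rangle$ is larger on the sphere $\|\beta'-\beta\|=1$ than at its center. It therefore has an interior minimizer, at which $\mu(\beta')=M'$.

By (6), $\|D^2\Psi\|_{\rm op}\le C$ on this ball, and $\|D\Psi(M)\|\le\|\nabla\psi(\beta)\|/\lambda$. Compare the first and second finite differences of $\mathcal P$ and $\Psi$ along any unit direction, with step $h=\Delta^{2/3}$. Tameness bounds the Taylor remainders of $\mathcal P$, so for small $\Delta$,

$$\|D\mathcal P(M)\|\le\|D\Psi(M)\|+C(\varepsilon/h+h\Lambda^2)\le C\|\nabla\psi(\beta)\|+\sqrt\Delta,$$

$$\|D^2\mathcal P(M)\|_{\rm op}\le C(1+\varepsilon/h^2+h\Lambda^3)\le C.$$

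*The variance.* Since $T$ is bounded, (5) gives $\|\Gamma\|_{\rm op}\le C$, and hence $\|\Gamma\|\le C\sqrt q$. Lemma 4 yields

$$\operatorname{Var}\widehat\psi\le C\,\frac{\|\nabla\psi(\beta)\|^2+\Delta}{n}+C\Delta^2+\sum_{j\ge3}(C\Lambda^3\Delta)^j.$$

The last sum is at most $\Delta^2$ for small $\Delta$, and $\Delta/n\le\Delta^2$. This proves the theorem. ∎

### A.3 Proof of Lemma 1

Let $X'$ be an independent copy of $X$. Conditioning on $X'$ and then using (5) gives

$$\|X^\top\Sigma X'\|_{L^r}\le\sigma^2r\|\Sigma\|\qquad(r\ge2).$$

Let $V_1,\dots,V_j$ be independent, and put $\Sigma_l=\mathbb EV_lV_l^\top$ and $W=\mathcal T(V_1,\dots,V_j)$. For every matrix $\Sigma_0$, Fubini's theorem gives

$$\langle\Sigma_0,\mathbb EWW^\top\rangle=\mathbb E\Big[g(X)g(X')\prod_{l=0}^jX^\top\Sigma_lX'\Big].$$

Apply Hölder's inequality with exponent $2$ for $g(X)g(X')$ and $r=2(j+1)$ for each other factor. The right side is at most $\|g\|_{L^2}^2(\sigma^2r)^{j+1}\prod_{l=0}^j\|\Sigma_l\|$. Maximize over $\|\Sigma_0\|=1$ and take square roots. For the scalar map, omit the factor $l=0$. ∎

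### A.4 Proof of Lemma 2

Put $a=1/(16e\sigma^2R'^2)$. Expanding the exponential and using (5) gives

$$\mathbb Ee^{4a\|\beta X\|^2}\le2\qquad\text{for }\|\beta\|\le R'.\tag{8}$$

We use the classical Chebyshev expansion. For $H\ge3$, write $z_i=H\cos\phi_i$. As a function of the $\phi_i$, $f$ is even, periodic, holomorphic and bounded by $b$ for $|\mathrm{Im}\,\phi_i|\le3\rho/H$, since $H\sinh(3\rho/H)<4\rho$. Hence

$$f=\sum_{k\in\mathbb N_0^N}f_k\prod_i\cos(k_i\phi_i),\qquad|f_k|\le2^Nb\,e^{-3\rho|k|/H},$$

where $|k|=\sum_ik_i$. Let $\pi$ be the sum over $|k|\le aH^2/8$. It is a real polynomial in $z$ of degree at most $aH^2/8$. Consider $z$ with all $|\mathrm{Im}\,z_i|\le\rho$, and put $x=\max_i|\mathrm{Re}\,z_i|$.

* If $x\le H/2$, then $|\sin\mathrm{Re}\,\phi_i|\ge1/2$, so $|\mathrm{Im}\,\phi_i|\le2\rho/H$. Summing the tail gives $|f-\pi|\le CH^Ne^{-\rho aH/16}$.
* If $x>H/2$, then $|\mathrm{Im}\,\phi_i|\le|\cos\phi_i|\le2x/H$. Thus $|f-\pi|\le CH^Ne^{aHx/4}\le CH^Ne^{-aH^2/8}e^{ax^2}$.

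Taking $H=C\ell$ gives $|f-\pi|\le\varepsilon e^{a\|\mathrm{Re}\,z\|^2}$ on this strip, with $\deg\pi\le C\ell^2$. By Cauchy's estimates and (8), every partial derivative $\partial^j$ of order $j\ge0$ satisfies

$$\|\partial^j(f-\pi)(\beta X)\|_{L^2}\le Cj!\,\rho^{-j}\varepsilon,\qquad\|\partial^j\pi(\beta X)\|_{L^2}\le Cj!\,\rho^{-j}.$$

The first bound, with $j=0,1$ and Hölder's inequality, proves the approximation claim.

Next, $D^jG_\pi(\beta)$ is a sum of $N^j$ maps of the form in Lemma 1, each applied to one row of each argument. Therefore

$$\|G_\pi^{[j]}(\beta)\|_\star\le C^{j+1}(j+1)^{(j+1)/2}.$$

This is at most $(C\ell^2)^j$ for $1\le j\le\deg\pi$, and higher derivatives vanish. The scalar case is identical. ∎

### A.5 Proof of Lemma 3

Let $\mathbb E_\eta$ denote expectation under the measure proportional to $e^{\langle\eta,T\rangle}\nu$. Then

$$\partial_cA(\eta+i\xi)=\mathbb E_\eta\big[T_ce^{i\langle\xi,T\rangle}\big]\big/\,\mathbb E_\eta\big[e^{i\langle\xi,T\rangle}\big].\tag{9}$$

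On a strip where $|\langle\xi,T\rangle|\le1$, the denominator has real part at least $1/2$. Lemma 2 thus applies to each row of $\mu$. It gives a polynomial map $G$ that is $\Lambda_0$-tame on $\{\|\beta\|\le R'\}$, with $\Lambda_0=C\ell^2$. On that ball, $G$ and $DG$ are within $C\varepsilon$ of $\mu$ and $D\mu$. Define

$$J(\beta)=I-\frac{DG(\beta)}L,\qquad\Phi_m(\beta,M)=\beta+\frac1L\sum_{i=0}^{m-1}J(\beta)^i\big(M-G(\beta)\big).$$

By (6), $\|J(\beta)\|_{\rm op}\le1-\lambda/(2L)$ on the ball. The map $\Phi_1$ is a gradient step, and $\Phi_m$ for large $m$ is an approximate Newton step.

*Accuracy.* Let $M=\mu(\beta^\circ)$ with $\|\beta^\circ\|\le R+1$. Start from $\beta=0$, and let $e=\|\beta-\beta^\circ\|$ be the current error. By (6), a gradient step gives

$$e^+\le(1-\lambda/L)e+C\varepsilon.$$

Hence $e\le R+2$ throughout, and the iterates stay in the ball.

For general $m$, write $M-G(\beta)=DG(\beta)(\beta^\circ-\beta)+r$, where $\|r\|\le C(e^2+\varepsilon)$. Then

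$$\Phi_m(\beta,M)-\beta^\circ=J^m(\beta-\beta^\circ)+\frac1L\sum_{i<m}J^ir.$$

With $m=\lceil2L\ell/\lambda\rceil$, this gives $e^+\le C_1(e^2+\varepsilon)$ for a constant $C_1\ge1$.

A constant number of gradient steps makes $t=2C_1e\le1/2$. Each Newton step then gives $t^+\le\max\{t^2,4C_1^2\varepsilon\}$. After $\lceil\log_2(2\ell)\rceil$ Newton steps, $e\le C\varepsilon$. Let $F_\varepsilon(M)$ be the final iterate.

*Tameness.* View $J^{[j]}(\beta)$ as a $(j+1)$-linear map, and put $\Lambda_1=2\Lambda_0^2$. Its $\star$-norm is at most $1$ for $j=0$, and at most $(j+1)\Lambda_0^{j+1}\le\Lambda_1^j$ for $j\ge1$. The $j$-th Taylor coefficient of $M-G(\beta)$ in the variables $(\beta,M)$ has norm at most $C\Lambda_1^j$ for all $j\ge0$.

By the product rule, the $j$-th coefficient of $J^i(M-G)$ is a symmetrized sum of at most $(i+1)^j\le m^j$ terms. By submultiplicativity, each has norm at most $C\Lambda_1^j$. Also $\deg\Phi_m\le m\Lambda_0$.

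Every step $(\beta,M)\mapsto(\Phi_m(\beta,M),M)$ is therefore $C\ell^6$-tame at the point where it is applied. There are $O(\log\ell)$ steps, so (7) completes the proof. ∎

### A.6 Proof of Lemma 4

Put $\xi_i=Z_i-M$. Substituting into (3) and expanding by multilinearity gives Hoeffding's decomposition [12]:

$$\widehat\psi-\mathcal P(M)=\sum_{j\ge1}\binom nj^{-1}\sum_{i_1<\dots<i_j}\mathcal P^{[j]}(M)[\xi_{i_1},\dots,\xi_{i_j}].$$

The summands have mean zero, and those with different index sets are orthogonal. Since $\|\xi_i\|_{(4)}^2=\|\Gamma\|$ and $\binom nj\ge(n/j)^j$,

$$v_j=\binom nj^{-1}\mathbb E\big(\mathcal P^{[j]}(M)[\xi_1,\dots,\xi_j]\big)^2\le\|\mathcal P^{[j]}(M)\|_\star^2\Big(\frac{j\|\Gamma\|}n\Big)^j.$$

Only $j\le\Lambda$ contributes, which gives the general bound. For $j=2$, the $\star$-norm is the operator norm. For $j=1$, the expectation equals $\langle D\mathcal P,\Gamma D\mathcal P\rangle$. ∎

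## B Proof of Theorem 2

We invert the mean map by a contraction in the maximum norm, in the spirit of [13], and use thresholding to find the support. The edge weights are computed explicitly. The vectors $w_s$ are represented only as polynomials in the unknown means.

Since $P_X$ is known, we may whiten so that $\mathbb EXX^\top=I$. This changes $\sigma$ and the bound $\gamma$ by constant factors. For $\beta=(w,\theta)$, put

$$\|\beta\|_\infty=\max\Big\{\max_s\|w_s\|,\ \max_{s,t}|\theta_{st}|\Big\}.$$

Let $\mathcal K$ be the convex set of $\beta$ with $\|\beta\|_\infty\le2\gamma$ and $\theta$ supported on $E$. For all nodes and all pairs, define

$$\mu_s(\beta)=\mathbb E_\beta[B_sX],\qquad\mu_{st}(\beta)=\mathbb E_\beta[B_sB_t].$$

Let $\beta^*$ be the true parameter, and let $M=\mu(\beta^*)$.

### B.1 Contraction and Locality

We use Föllmer's covariance estimate [14]. Suppose that a symmetric matrix $H$ has row sums below one, and that changing $y_t$ moves the conditional law of $Y_s$ by at most $H_{st}$ in total variation. Then, for bounded $f$ and $g$,

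$$|\operatorname{Cov}(f,g)|\le\tfrac14\sum_{s,t}\operatorname{osc}_s(f)\Big(\sum_{k\ge0}H^k\Big)_{st}\operatorname{osc}_t(g),$$

where $\operatorname{osc}_s$ is the oscillation in coordinate $s$.

Tilting a probability measure by $e^h$ moves it by at most $\sup|h|$ in total variation. On $\mathcal K$ we may thus take $H_{st}=4b^2\gamma$ on edges, and zero elsewhere. If $\alpha=4b^2d\gamma\le1/2$, then for every node or pair $c$,

$$\sum_{c':\ \operatorname{dist}(c,c')\ge r}\ \sup_x|\operatorname{Cov}_\beta(T_c,T_{c'}\mid x)|\le C(b,d)\,\alpha^r.\tag{10}$$

Here $c'$ ranges over nodes and edges. The graph may be any subgraph of $E$ containing the support of $\theta$.

*Contraction.* Take a direction $v$ supported on the nodes and $E$, with $\|v\|_\infty=1$. For a node, write $v_s(X)=\langle v_s,X\rangle$ and $\phi_s(X)=\langle u,X\rangle$, where $u$ is any unit vector. For a pair, write $v_{st}(X)=v_{st}$ and $\phi_{st}=1$. The derivative of $\langle u,\mu_s\rangle$ or $\mu_{st}$ along $v$ is

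$$\sum_{c'}\mathbb E\big[\phi_c(X)\,v_{c'}(X)\operatorname{Cov}_\beta(T_c,T_{c'}\mid X)\big].$$

By (10), the terms with $c\cap c'=\emptyset$ sum to $O(\gamma)$. There are at most $2(d+1)$ other terms. For these, the tilting bound and $\operatorname{Cov}_\nu(T_c,T_{c'})=\mathbf 1_{c=c'}$ give

$$\operatorname{Cov}_\beta(T_c,T_{c'}\mid X)=\mathbf 1_{c=c'}+O\Big(\gamma+\sum_{s\in c\cup c'}|\langle w_s,X\rangle|\Big).$$

Hölder's inequality now shows that $\|D\mu(\beta)v-v\|_\infty\le C(b,d,\sigma)\gamma$. Fix $\gamma$ so that this is at most $1/8$ and $\alpha\le1/2$. Integrating along a segment yields

$$\|\beta+M-\mu(\beta)-\beta^*\|_\infty\le\tfrac18\|\beta-\beta^*\|_\infty\qquad(\beta\in\mathcal K).\tag{11}$$

*Locality.* Put $e_k=2^{-k}\gamma$. Let $K$ be the least integer $k\ge0$ with $e_k<\theta_{\min}$, and let $\varepsilon=e_K/16$. From now on, constants may depend on $\theta_{\min}$.

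Given $\theta$ and $c$, consider the ball of radius $r$ about $c$ in the support graph of $\theta$. Scale all edges not contained in that ball continuously to zero. By (10), this changes $\mathbb E_\beta(T_c\mid x)$ by $O(2^{-r})$, uniformly in $x$.

The resulting function depends on at most $2(d+1)^r$ fields $\langle w_t,x\rangle$. By the argument following (9), it satisfies the hypotheses of Lemma 2 uniformly in $\theta$. Taking $r$ to be a large constant, we obtain maps $G_c(w,\theta)$ such that:

* $\|G-\mu\|_\infty\le\varepsilon$ on $\mathcal K$;
* for fixed $\theta$, each $G_c$ is a known polynomial in at most $C$ of the vectors $w_t$, and it is $C$-tame wherever $(w,\theta)\in\mathcal K$.

### B.2 The Iteration

Start from $\beta^0=0$. In round $k=0,\dots,K-1$, define

$$w_s^{k+1}=w_s^k+M_s-G_s(\beta^k),\qquad z_{st}=\theta_{st}^k+M_{st}-G_{st}(\beta^k).$$

Using fresh samples, compute estimates $\widehat z_{st}$ as described below, and set

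$$\theta_{st}^{k+1}=\widehat z_{st}\,\mathbf 1\{|\widehat z_{st}|>e_k/4\}.$$

Suppose that all $|\widehat z_{st}-z_{st}|\le\varepsilon$. We claim that $\beta^k\in\mathcal K$ and $\|\beta^k-\beta^*\|_\infty\le e_k$. This holds for $k=0$. If it holds for $k$, then (11) bounds the error before thresholding by $e_k/8+2\varepsilon\le e_k/4$. Thresholding therefore removes all non-edges and leaves error at most $e_{k+1}$. This proves the claim. Since $e_K<\theta_{\min}$, the support of $\theta^K$ is exactly $E$.

It remains to estimate $z_{st}$. Condition on the earlier rounds, and suppose that they succeeded. Then $\theta^0,\dots,\theta^k$ are known numbers. Unrolling the recursion expresses $z_{st}$ as a known polynomial in $M_{st}$ and at most $C$ of the vectors $M_u$. By (7), this polynomial is $C$-tame at the true means.

The corresponding observations $B_sB_t$ and $B_uX$ together have a covariance of Frobenius norm at most $C\sqrt q$. By Lemma 4, a group of $C'\sqrt q$ samples gives an unbiased estimate of $z_{st}$ with variance at most $\varepsilon^2/10$. The median over $O(\log(2Kp/\delta))$ groups fails with probability at most $\delta/(Kp^2)$. The same groups serve all pairs, and a union bound over pairs and rounds finishes the proof. ∎

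## C Proof of Theorem 3

### C.1 Known Covariate Distribution

We use the second moment method for mixtures, as in [15]. Let $m=q-1$ and $X=(1,W)$ with $W\sim N(0,I_m)$. Take a small $\theta>0$ and put $\tau=\tanh\theta$.

Model $P_0$ has edge weight $\theta$ and no covariate effects, so $P_0(y)=(1+\tau y_1y_2)/4$. For $u$ uniform on $\{\pm m^{-1/2}\}^m$, model $P_u$ has no edge, and both of its fields equal $a\langle u,W\rangle$. Put $g_u=\tanh(a\langle u,W\rangle)$, and choose $a$ so that $\mathbb Eg_u^2=\tau$. For small $\theta$ we have $a^2\le2\theta$, so Condition 3 holds.

We have

$$P_u(y\mid x)-P_0(y)=\tfrac14\big\{(y_1+y_2)g_u+y_1y_2(g_u^2-\tau)\big\}.$$

As $g_u$ is odd, the one-sample likelihood ratios $\mathcal L_u$ satisfy

$$\mathbb E_0\mathcal L_u\mathcal L_{u'}=1+\frac{2\,\mathbb Eg_ug_{u'}}{1+\tau}+\frac{\mathbb E(g_u^2-\tau)(g_{u'}^2-\tau)}{1-\tau^2}.$$

The Hermite expansion of $g_u$ has only odd terms, and that of $g_u^2-\tau$ has only even terms of degree at least two. Both functions have squared norm at most $\tau$. With $\rho=\langle u,u'\rangle$, the display is therefore at most $1+A_0\rho+4\tau\rho^2$, for a fixed $A_0\in[0,2\tau]$.

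Now $\rho$ is an average of $m$ independent signs. If $n\tau\le\sqrt m/100$, Cauchy–Schwarz gives

$$1+\chi^2\big(\mathbb E_uP_u^{\otimes n},P_0^{\otimes n}\big)\le\mathbb Ee^{nA_0\rho+4n\tau\rho^2}\le e^{n^2A_0^2/m}(1-16n\tau/m)^{-1/4}<1.05.$$

The total variation distance is then below $1/8$. Separately, $P_0$ has one-sample $\chi^2$ divergence $\tau^2$ from the model with all parameters zero. These two are also within $1/8$ in total variation when $n\tau^2\le1/100$.

Taking $\theta=\theta_{\min}$ proves the testing bound. The estimation bound follows from Le Cam's two-point argument, with $\theta$ a small multiple of $\min\{1,\max(\sqrt q/n,n^{-1/2})\}$. ∎

### C.2 Unknown Covariate Distribution

*Construction.* Put $m=\lfloor(q-1)/K\rfloor$, which we may assume is positive. Let $a=\min\{1,R\}/3$ and $\alpha=a/\sqrt2$. Draw a uniform sign $\omega$ and independent uniform vectors $u_1,\dots,u_K\in\{\pm m^{-1/2}\}^m$. These are shared by all samples.

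For each sample, draw $Y$ with probability proportional to $e^{\theta_0y_1y_2}$, where $\theta_0$ is specified below. Put $\xi_0=Y_1$ and $\xi_K=\omega Y_2$, and let $\xi_1,\dots,\xi_{K-1}$ be independent standard Gaussians. With independent $N(0,I_m)$ noise vectors $W^{j,\pm}$, set

$$O^{j,-}=a\xi_{j-1}u_j+W^{j,-},\qquad O^{j,+}=a\xi_ju_j+W^{j,+},\qquad X^j=\frac{O^{j,-}-O^{j,+}}{\sqrt2}.$$

Let $X=(1,X^1,\dots,X^K)$, padded with independent standard Gaussians. Given $(u,\omega)$, the nonconstant coordinates are centered and have covariance at least $I$. Also,

$$\|\langle v,X\rangle\|_{L^r}\le(1+\sqrt r+4\alpha\sqrt r)\|v\|\le3\sqrt r\,\|v\|.$$

Thus Condition 2 holds.

*The conditional law is a CRF.* Put $z_j=\langle u_j,x^j\rangle$. Up to a function of $x$, the joint log-density of $(y,\xi,x)$ is

$$\theta_0y_1y_2+\alpha\sum_{j=1}^K(\xi_{j-1}-\xi_j)z_j-\frac{\alpha^2}2\sum_{j=1}^K(\xi_{j-1}-\xi_j)^2-\frac12\sum_{j=1}^{K-1}\xi_j^2.$$

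The interior variables have precision matrix $J=(1+2\alpha^2)I-\alpha^2S\succeq I$, where $S$ is the adjacency matrix of a path on $K-1$ vertices. Their linear coefficient is

$$h=\alpha^2(\xi_0e_1+\xi_Ke_{K-1})+\alpha(z_{j+1}-z_j)_{j=1}^{K-1}.$$

Integrating them out contributes $h^\top J^{-1}h/2$. The result is a CRF with linear fields of norm at most $\alpha+2\alpha^3$, and edge weight $\theta_0+\omega\alpha^4(J^{-1})_{1,K-1}$.

Choose $\theta_0=\alpha^4(J^{-1})_{1,K-1}$. The Neumann series for $J^{-1}$ and the bound $J\succeq I$ give $(\alpha^2/2)^K\le\theta_0\le\alpha^4$. Hence $\|\beta\|\le3\alpha\le R$. The edge weight is $0$ when $\omega=-1$. When $\omega=1$ it is $2\theta_0\ge\theta_{\min}$, provided that $c\le\alpha^2/2$. A successful test therefore guesses $\omega$ with probability at least $2/3$.

*Percolation.* Reveal all labels, all $|\xi_j|$ and all $O^{j,\pm}$, which can only help the test. The remaining unknowns are independent uniform signs: $\omega$, the signs of the coordinates of the $u_j$, and the signs of the interior $\xi_j$ in each sample. Regard them as vertices, and add a vertex $o$ with sign $+1$.

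After multiplication by known labels, each scalar observation has the form $O_e=\sqrt{s_e}\,\sigma_e+N(0,1)$. Here $\sigma_e$ is the product of the signs at the ends of an edge $e$, and $s_e=a^2\xi_j^2/m$ for the corresponding $\xi_j$. Edges involving $\xi_0$ end at $o$, and those involving $\xi_K$ end at $\omega$.

The magnitude $|O_e|$ is independent of the signs. Given it, the sign of $O_e$ is a binary symmetric observation of $\sigma_e$, with squared correlation $t_e=\tanh^2(\sqrt{s_e}|O_e|)$. Averaging over $|O_e|$ gives $\mathbb Et_e\le\min\{1,s_e+s_e^2\}\le2s_e$.

We now recall the comparison from [10, 11]. Given the other observations, let $\bar\sigma$ be the posterior mean of $\sigma_e$, and let $v$ be its posterior covariance with $\omega$. By Bayes' rule, observing $e$ increases the expected squared posterior mean of $\omega$ by

$$\frac{t_ev^2}{1-t_e\bar\sigma^2}\le t_e\,\frac{v^2}{1-\bar\sigma^2},$$

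with $0/0=0$. The right side is the increase obtained by revealing $\sigma_e$ with probability $t_e$ and erasing it otherwise. Replacing the edges one at a time shows that

$$\mathbb E\big[\mathbb E(\omega\mid\text{data})^2\big]\le\mathbb P(o\text{ is joined to }\omega\text{ by revealed edges}).$$

A self-avoiding path from $o$ to $\omega$ visits some number $r\ge K$ of coordinate vertices and $r-1$ interior sample vertices, and it has $2r$ edges. There are at most $n(4nm)^r$ such paths. Since $\mathbb E\xi_j^4=3$ for interior $j$, each is revealed with probability at most $3^r(2a^2/m)^{2r}$. For $n\le m/2$, the connection probability is thus at most

$$n\sum_{r\ge K}\big(48a^4n/m\big)^r\le2n(n/m)^K.$$

If $n<\frac13m^{K/(K+1)}$, this is below $2/27<1/9$. The best probability of guessing $\omega$ is $\frac12\big(1+\mathbb E|\mathbb E(\omega\mid\text{data})|\big)$, which is then below $2/3$. This contradiction proves part (b). ∎
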